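\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\DD}{\mathcal{D}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\JJ}{\mathcal{J}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\embed}{\hookrightarrow}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dual}[2]{\langle #1,#2\rangle}

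\begin{document}

\title[Switching Points and the Impulse Response]
{Switching Point Optimization for Parabolic Equations via the Impulse Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{49K20, 35K90, 47D06, 90C26}
\keywords{Switching point optimization, Volterra equations, adjoint gradient,
extended formulations}

\begin{abstract}
Buchheim, Meyer, and Musalatov have shown that the reduced objective of a
switching point problem for an abstract semilinear parabolic equation is
continuously differentiable. We give a short proof under slightly weaker
assumptions. The state equation is written as $\Phi(y)=b(\tau)$, where $\Phi$ is
a diffeomorphism because its derivative is triangular, and where the switching
points enter $b$ only as limits of integration. The same representation yields
their theorem on the Lipschitz continuity of the gradient, with one hypothesis
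removed. We also derive their description of the convex hull of the switching
functions from a rounding identity.
\end{abstract}

\maketitle

\section{Introduction}

We consider the semilinear parabolic equation
\begin{equation}\label{eq:state}
  y'+Ay+f(y)=u\quad\text{in }(0,T),\qquad y(0)=y_0,
\end{equation}
where $A$ is an operator with domain $\DD$ in a Banach space $X$. The control
$u=\sum_{i=1}^{n-1}\chi_{[\tau_i,\tau_{i+1})}\psi_i$ switches between given
vectors $\psi_i$, and the switching points are to be chosen according to
\begin{equation}\tag{OCP}\label{eq:ocp}
  \left\{\quad
  \begin{aligned}
    \min\quad & J(y,\tau)\\
    \text{s.t.}\quad & y\text{ solves \eqref{eq:state}},\quad
    \tau\in\PP:=\{\tau\in\R^n: 0\le\tau_1\le\dots\le\tau_n\le T\}.
  \end{aligned}\right.
\end{equation}

The main result of Buchheim, Meyer, and Musalatov \cite{BMM26} is that the
reduced objective of \eqref{eq:ocp} has a continuously differentiable extension
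to $\R^n$, whose gradient is obtained by evaluating an adjoint state at the
switching points. It is established in their Theorems~3.3 and~3.5 and stated in
their Corollary~4.3. They also prove that the gradient is Lipschitz continuous on
bounded sets under further hypotheses \cite[Theorem~4.6]{BMM26}, and they
determine the closed convex hull of the switching functions
\cite[Theorem~6.3]{BMM26}. We reprove the main result as Theorem~\ref{thm:main},
and the other two as Theorems~\ref{thm:lip} and~\ref{thm:hull}.

The difficulty is that $\tau\mapsto u$ is not differentiable in any Lebesgue
space. In \cite{BMM26}, this map is therefore differentiated in the dual of a
H\"older space. We solve the linear equation first and differentiate afterwards.
Let $k(s)x$ be the response of $\partial_t+A$ to an impulse $x$ at time $s$. Then
\eqref{eq:state} becomes
\begin{equation}\label{eq:idea}
  y+\int_0^T k(s)f(y(s))\dd s
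  =k(0)y_0+\sum_{i=1}^{n-1}\int_{\tau_i}^{\tau_{i+1}}k(s)\psi_i\dd s
  \quad\text{in }L^q(0,T;\DD).
\end{equation}
The functions $k(s)\psi_i$ are translates of a single $L^q$-function and thus
depend continuously on $s$. So the right-hand side is of class $C^1$ in $\tau$,
regardless of whether switching points collide. The derivative of the left-hand
side with respect to $y$ is block triangular, with diagonal blocks close to the
identity. The inverse function theorem does the rest.

This argument needs no H\"older embedding of maximal regularity spaces, no
duality theory of interpolation spaces, and no separate construction of the
adjoint state by local contraction and concatenation. For the Lipschitz estimate,
the six steps and two auxiliary lemmas of \cite{BMM26} are replaced by three
short steps that avoid fractional powers, and the hypothesis $\psi_i\in\DD$ is
dropped. Beyond basic functional analysis, we use only the three standard facts
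\ref{F1}--\ref{F3} below, all of which concern the linear equation. No result of
\cite{BMM26} is used.

We next describe what is taken from earlier work. The setting, the extension
beyond $\PP$, and the three statements are due to \cite{BMM26}, and we know of no
other proof of them in this generality. For ordinary differential equations, the
gradient formula can be found in \cite{EWA06}. R\"uffler and Hante \cite{RH16}
differentiate the variation of constants formula between consecutive switching
points. They allow switching generators and state resets, but work with classical
solutions and nonlinearities that are differentiable on $X$. The equivalence of
weak and mild solutions goes back to Ball \cite{Bal77}, and parabolic equations
with measures in time are studied systematically by Amann and Quittner
\cite{AQ04}. The implicit function theorem is also used in \cite{BMM26}, and in
\cite{MMR16} it shows that the controls with a global solution form an open set.
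The weighted norm in Section~\ref{sec:lip} is Bielecki's \cite{Bie56}. Extended
formulations in function space were introduced in \cite{Buc24}. The decomposition
into level sets is familiar from order polytopes \cite{Sta86} and is applied to
step functions in \cite{BMM26}. We only observe that it requires no grid in time.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:sens} contains
the proof of the main theorem. Sections~\ref{sec:lip} and~\ref{sec:hull} treat
the Lipschitz estimate and the convex hull. The appendix settles a question of
solvability that arises only for negative, hence infeasible, switching points.

\section{Notation, Assumptions, and Notion of Solution}\label{sec:setting}

Let $T>0$, $q\in(1,\infty)$, and $q'=q/(q-1)$. The projection of $\R$ onto
$[0,T]$ is denoted by $\pi$, and $C$ is a generic constant. Integrals over
intervals are oriented, i.e., $\int_a^b=-\int_b^a$. The assumptions of this
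section hold throughout.

\begin{assumption}[Linear part]\label{as:A}
$\DD\embed X$ is a dense embedding of reflexive Banach spaces, and
$A\colon\DD\to X$ is an isomorphism with maximal parabolic $L^q$-regularity. That
is, for every $u\in L^q(0,T;X)$, the problem $y'+Ay=u$, $y(0)=0$, has a unique
solution in $\W:=W^{1,q}(0,T;X)\cap L^q(0,T;\DD)$.
\end{assumption}

We write $Y:=(X,\DD)_{1/q',q}$ for the real interpolation space and put
\[
  \LL:=L^q(0,T;\DD),\qquad
  \V:=\{v\in W^{1,q'}(0,T;\DD^*)\cap L^{q'}(0,T;X^*): v(T)=0\}.
\]
By density, $X^*\embed Y^*\embed\DD^*$. By reflexivity,
$\LL^*=L^{q'}(0,T;\DD^*)$. With the adjoint $A^*\colon X^*\to\DD^*$, we define
the bounded operator
\[
  \Lambda\colon\V\to\LL^*,\qquad \Lambda v:=-v'+A^*v.
\]
The following facts are classical.
\begin{enumerate}[label=\textup{(F\arabic*)}]
\item\label{F1} $-A$ generates a strongly continuous analytic semigroup $E(t)$ on
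$X$ \cite[Theorem~2.2]{Dor93}. In particular,
$\|E(t)\|_{L(X,X)}+t\|AE(t)\|_{L(X,X)}\le C$ on $(0,T]$.
\item\label{F2} There is $\kappa>0$ such that
$\|E(\cdot)x\|_\LL\le\kappa\|x\|_Y$ for all $x\in Y$
\cite[Proposition~2.2.2]{Lun95}.
\item\label{F3} $\W\embed C([0,T];Y)$ \cite[Theorem~III.4.10.2]{Ama95}. This is
needed only in Section~\ref{sec:lip}.
\end{enumerate}
For $g\in L^1(0,T;X)$, let
\[
  (Kg)(t):=\int_0^tE(t-s)g(s)\dd s.
\]
The operator $K$ is \emph{causal}: $(Kg)(t)$ depends only on $g|_{(0,t)}$. By
variation of constants, the solution in Assumption~\ref{as:A} is $Ku$, and
$K\colon L^q(0,T;X)\to\W$ is bounded by the closed graph theorem.

\begin{assumption}[Nonlinearity]\label{as:f}
$f\colon\DD\to Y$ is continuously Fr\'echet-differentiable, and
$\|f'(x)\|_{L(\DD,Y)}\le C(1+\|x\|_\DD)^{q-1}$ for all $x\in\DD$.
\end{assumption}

\begin{assumption}[Data and objective]\label{as:data}
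The vectors $y_0,\psi_1,\dots,\psi_{n-1}$ belong to $Y$, and
$J\colon\LL\times\R^n\to\R$ is Fr\'echet-differentiable.
\end{assumption}

These conditions follow from the standing assumptions of \cite{BMM26}. There, the
growth exponent of $f'$ is strictly less than $q-1$, and
$\psi_i\in(X,\DD)_{\vartheta,\infty}\embed Y$ for some $\vartheta\in(1/q',1)$.

\begin{definition}
A \emph{weak solution} of \eqref{eq:state} for $u\in\V^*$ is a function $y\in\LL$
with
\begin{equation}\label{eq:weak}
  \dual{\Lambda v}{y}+\int_0^T\dual{v}{f(y)}\dd t
  =\dual{u}{v}+\dual{v(0)}{y_0}\qquad\forall\,v\in\V.
\end{equation}
A function $u\in L^q(0,T;X)$ acts on $\V$ by integration. The control
$\bar B(\tau)\in\V^*$ belonging to $\tau\in\R^n$ is given by
\begin{equation}\label{eq:B}
  \dual{\bar B(\tau)}{v}
  :=\sum_{i=1}^{n-1}\int_{\tau_i}^{\tau_{i+1}}\dual{v(\pi(s))}{\psi_i}\dd s.
\end{equation}
\end{definition}

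These are the definitions of \cite{BMM26}. All terms make sense, since
$f(y)\in L^1(0,T;Y)$ and $\V\embed C([0,T];Y^*)$, as the proofs below will show.
For $\tau\in\PP$, the functional $\bar B(\tau)$ is the switching control from the
introduction. The state equation in \eqref{eq:ocp} is understood in the weak
sense. Finally, we denote the jumps of the control by
\[
  d_j:=\psi_{j-1}-\psi_j,\quad j=1,\dots,n,\qquad\text{where }\psi_0:=\psi_n:=0.
\]

\section{Sensitivity with Respect to the Switching Points}\label{sec:sens}

\subsection{Differentiability of the Linear Response}

For $s\in[0,T]$ and $x\in Y$, let $k(s)x\in\LL$ be the function that equals
$E(t-s)x$ for $t>s$ and vanishes for $t\le s$. For all other $s\in\R$, put
$k(s):=k(\pi(s))$.

\begin{lemma}\label{lem:k}
For every $g\in L^1(0,T;Y)$, we have
\begin{equation}\label{eq:K}
  Kg=\int_0^Tk(s)g(s)\dd s\in\LL,\qquad \|Kg\|_\LL\le\kappa\|g\|_{L^1(0,T;Y)}.
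\end{equation}
Moreover, the right-hand side of \eqref{eq:idea}, that is,
\[
  b(\tau):=k(0)y_0+\sum_{j=1}^n\int_0^{\tau_j}k(s)d_j\dd s,
\]
satisfies $b\in C^1(\R^n;\LL)$ and $\partial_jb(\tau)=k(\tau_j)d_j$.
\end{lemma}

\begin{proof}
By \ref{F2}, $\|k(s)\|_{L(Y,\LL)}\le\kappa$. As translations are continuous in
$L^q$, the map $s\mapsto k(s)x$ is continuous from $\R$ to $\LL$ for each
$x\in Y$. Hence the Bochner integral in \eqref{eq:K} exists in $\LL$ and obeys
the stated bound. It equals $Kg$, since by Fubini's theorem both functions have
the same integral in $X$ over every subinterval of $(0,T)$. The claim on $b$ is
the fundamental theorem of calculus.
\end{proof}

Since $k(T)=0$, we may also write
\begin{equation}\label{eq:split}
  b(\tau)=k(0)\Big(y_0+\sum_{j=1}^n\min\{\tau_j,0\}\,d_j\Big)
  +K\Big(\sum_{j=1}^n\chi_{[0,\pi(\tau_j))}\,d_j\Big).
\end{equation}

\subsection{Inversion of the State Equation}

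Let $\M:=L^{q'}(0,T;L(\DD,Y))$. For $a\in\M$ and $h\in\LL$, put $K_ah:=K(ah)$. If
$h$ vanishes outside an interval $I\subset(0,T)$, then \eqref{eq:K} and
H\"older's inequality give
\begin{equation}\label{eq:Ka}
  \|K_ah\|_\LL\le\kappa\,\|\chi_Ia\|_\M\,\|h\|_\LL.
\end{equation}

\begin{theorem}\label{thm:Phi}
The map $\Phi(y):=y+Kf(y)$ is a $C^1$-diffeomorphism of $\LL$ onto an open subset
of $\LL$, and $\Phi'(y)=\mathrm{id}+K_{f'(y)}$.
\end{theorem}

\begin{proof}
First, $\mathrm{id}+K_a$ is invertible for every $a\in\M$. To see this, split
$(0,T)$ into consecutive intervals $I_1,\dots,I_m$ with
$\kappa\|\chi_{I_l}a\|_\M\le\frac12$. By causality, $K_a$ is block lower
triangular with respect to $\LL=\bigoplus_lL^q(I_l;\DD)$. Its diagonal blocks
have norm at most $\frac12$ by \eqref{eq:Ka}. So $\mathrm{id}+K_a$ is triangular
with invertible diagonal blocks.

For $y,z\in\LL$, define pointwise in time
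\[
  a(y,z):=\int_0^1f'\big(z+\theta(y-z)\big)\dd\theta,
  \qquad\text{so that}\qquad f(y)-f(z)=a(y,z)(y-z).
\]
The value of $a(y,z)$ at time $t$ is a continuous function of
$(y(t),z(t))\in\DD^2$, and the $q'$-th power of its norm is at most
$C(1+\|y(t)\|_\DD+\|z(t)\|_\DD)^q$. Every convergent sequence in $\LL^2$ has a
subsequence that converges a.e.\ and has an $L^q$-majorant. By dominated
convergence, $a\colon\LL^2\to\M$ is therefore continuous. In particular,
$f(y)=f(0)+a(y,0)y$ lies in $L^1(0,T;Y)$, so that $\Phi$ maps $\LL$ to $\LL$, and
\[
  \Phi(y)-\Phi(z)=\big(\mathrm{id}+K_{a(y,z)}\big)(y-z).
\]
This identity shows that $\Phi$ is injective. By \eqref{eq:Ka} and the continuity
of $a$, it also shows that $\Phi$ is of class $C^1$ with the stated derivative,
which is invertible. The inverse function theorem completes the proof.
\end{proof}

The next lemma translates the weak formulation into an equation for $\Phi$.

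\begin{lemma}\label{lem:weak}
The operator $\Lambda\colon\V\to\LL^*$ is an isomorphism, and
\begin{equation}\label{eq:eval}
  v(\pi(s))=k(s)^*\Lambda v\qquad\forall\,v\in\V,\ s\in\R.
\end{equation}
For $u=\bar B(\tau)$, equation \eqref{eq:weak} is equivalent to
$\Phi(y)=b(\tau)$. For $u\in L^q(0,T;X)$, it is equivalent to
$\Phi(y)=k(0)y_0+Ku$.
\end{lemma}

\begin{proof}
Let $s\in[0,T]$ and $x\in A^{-1}\DD$. Then $E(\cdot)x\in C^1([0,T];\DD)$, and
\[
  \tfrac{\mathrm d}{\mathrm dt}\dual{v(t)}{E(t-s)x}
  =-\dual{(\Lambda v)(t)}{E(t-s)x}\quad\text{a.e.\ in }(s,T).
\]
Integration gives $\dual{v(s)}{x}=\dual{\Lambda v}{k(s)x}$. As $A^{-1}\DD$ is
dense in $\DD$, this proves \eqref{eq:eval}, and thus $\Lambda$ is injective.
Extending $\Lambda v$ by zero, we obtain
$v(s)=k(0)^*[(\Lambda v)(\cdot+s)]$, whence $\V\embed C([0,T];Y^*)$.

Now let $\lambda\in\LL^*$. Since $K\colon L^q(0,T;X)\to\LL$ is bounded, there is
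$v\in L^{q'}(0,T;X^*)$ with
\begin{equation}\label{eq:transp}
  \dual{\lambda}{Kg}=\int_0^T\dual{v}{g}\dd t
\end{equation}
for all $g\in L^q(0,T;X)$. Take $g=\varphi'x+\varphi Ax$, where $x\in\DD$,
$\varphi\in C^1([0,T])$, and $\varphi(0)=0$. Then $Kg=\varphi x$, so that
\[
  \int_0^T\varphi'v\dd t=\int_0^T\varphi\,(\lambda-A^*v)\dd t
  =\int_0^T\varphi'(t)\int_t^T(\lambda-A^*v)\dd s\dd t\quad\text{in }\DD^*.
\]
As $\varphi'$ is arbitrary, $v(t)=\int_t^T(\lambda-A^*v)\dd s$ a.e. This means
$v\in\V$ and $\Lambda v=\lambda$, so $\Lambda$ is an isomorphism.

By \eqref{eq:K} and \eqref{eq:eval}, the identity \eqref{eq:transp} with
$\lambda=\Lambda v$ holds for $g\in L^1(0,T;Y)$ as well. The left-hand side of
\eqref{eq:weak} therefore equals $\dual{\Lambda v}{\Phi(y)}$. By \eqref{eq:eval}
and \eqref{eq:transp}, the right-hand side equals $\dual{\Lambda v}{b(\tau)}$ or
$\dual{\Lambda v}{k(0)y_0+Ku}$, respectively. Since $\Lambda$ is onto, the
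equivalences follow.
\end{proof}

\subsection{The Reduced Gradient and Optimality Conditions}

Let $\OO$ be the set of all $\tau\in\R^n$ for which \eqref{eq:state} has a weak
solution $y_\tau$ with $u=\bar B(\tau)$. We can now prove the main result.

\begin{theorem}\label{thm:main}
\begin{enumerate}[label=\textup{(\roman*)}]
\item The set $\OO$ is open, $y_\tau$ is unique, and $\tau\mapsto y_\tau$ belongs
to $C^1(\OO;\LL)$.
\item For every $\tau\in\OO$, the adjoint equation
\begin{equation}\label{eq:adj}
  -p'+A^*p+f'(y_\tau)^*p=\partial_yJ(y_\tau,\tau),\qquad p(T)=0,
\end{equation}
has a unique solution $p_\tau\in\V$. The reduced objective
$\JJ(\tau):=J(y_\tau,\tau)$ is Fr\'echet-differentiable on $\OO$, with
\begin{equation}\label{eq:grad}
  \partial_j\JJ(\tau)=\dual{p_\tau(\pi(\tau_j))}{\psi_{j-1}-\psi_j}
  +\partial_{\tau_j}J(y_\tau,\tau),\qquad j=1,\dots,n.
\end{equation}
If $J$ is of class $C^1$, then so is $\JJ$.
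\item If \eqref{eq:state} has a weak solution for every $u\in L^q(0,T;X)$, as is
required in \cite[Assumption~4.1]{BMM26}, then $\OO=\R^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:weak}, $\OO=b^{-1}(\Phi(\LL))$ and $y_\tau=\Phi^{-1}(b(\tau))$.
So (i) follows from Lemma~\ref{lem:k} and Theorem~\ref{thm:Phi}, and
$\partial_jy_\tau=\Phi'(y_\tau)^{-1}k(\tau_j)d_j$.

Applying \eqref{eq:transp} to $g=f'(y_\tau)h$ with $h\in\LL$, we find
$\Phi'(y_\tau)^*\Lambda p=\Lambda p+f'(y_\tau)^*p$ for all $p\in\V$. Thus
\eqref{eq:adj} is equivalent to
\begin{equation}\label{eq:lambda}
  \Lambda p=\lambda_\tau
  :=\big(\Phi'(y_\tau)^{-1}\big)^*\partial_yJ(y_\tau,\tau),
\end{equation}
which has exactly one solution $p_\tau$. By \eqref{eq:eval},
\[
  \dual{\partial_yJ(y_\tau,\tau)}{\partial_jy_\tau}
  =\dual{\lambda_\tau}{k(\tau_j)d_j}=\dual{p_\tau(\pi(\tau_j))}{d_j},
\]
and the chain rule gives (ii).

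Under the hypothesis of (iii), formula \eqref{eq:split} shows that the open set
$\OO$ contains $[0,\infty)^n\supset\PP$. Negative switching points change the
initial value in \eqref{eq:split}, and Lemma~\ref{lem:init} shows that this does
not affect solvability.
\end{proof}

\begin{corollary}\label{cor:kkt}
Every local minimizer $(\bar y,\bar\tau)$ of \eqref{eq:ocp} satisfies
$\bar\tau=\Pi_\PP(\bar\tau-\nabla\JJ(\bar\tau))$. Here $\Pi_\PP$ is the Euclidean
projection onto $\PP$, and $\nabla\JJ$ is given by
\eqref{eq:adj}--\eqref{eq:grad}.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main}(i), $\JJ$ is defined near $\bar\tau$ and has a local
minimum there relative to the convex set $\PP$. Hence
$\nabla\JJ(\bar\tau)\cdot(\tau-\bar\tau)\ge0$ for all $\tau\in\PP$, which is the
assertion.
\end{proof}

\begin{remark}
The intermediate results \cite[Theorems~3.3 and~3.5]{BMM26} were not needed, but
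they follow as well. For general $u\in\V^*$, equation \eqref{eq:weak} reads
$\Lambda^*(\Phi(y)-k(0)y_0)=u$. The control-to-state map is therefore
\[
  S(u)=\Phi^{-1}\big(k(0)y_0+(\Lambda^*)^{-1}u\big).
\]
It is of class $C^1$ on its domain, which is open in $\V^*$, and $\eta=S'(u)h$ is
the unique solution of the linearized weak equation
$\Lambda^*\Phi'(S(u))\eta=h$. Next, let $Z$ be a Banach space with
$\psi_i\in Z^*$, and let $\alpha\in(0,1]$. The functional
$v\mapsto\dual{\psi_i}{v(\pi(s))}$ is H\"older continuous in $s$ with respect to
the norm of $C^{0,\alpha}([0,T];Z)^*$. By the fundamental theorem of calculus,
\eqref{eq:B} defines a $C^1$-map from $\R^n$ into this space.
\end{remark}

\begin{remark}
In \cite[Corollary~4.3]{BMM26}, continuity of $\nabla\JJ$ is asserted although
$J$ is only assumed to be differentiable. Continuity of $J'$ has to be understood
there, as objectives that do not depend on $y$ show.
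\end{remark}

\section{Lipschitz Continuity of the Reduced Gradient}\label{sec:lip}

The convergence rate for the projected gradient method in
\cite[Corollary~4.7]{BMM26} rests on the following theorem.

\begin{theorem}\label{thm:lip}
Assume in addition:
\begin{enumerate}[label=\textup{(L\arabic*)}]
\item\label{L1} $q\ge2$, and for all $x_1,x_2\in\DD$,
\[
  \|f'(x_1)-f'(x_2)\|_{L(\DD,Y)}
  \le C\big(1+\|x_1\|_\DD+\|x_2\|_\DD\big)^{q-2}\|x_1-x_2\|_\DD.
\]
\item\label{L2} $f$ extends to a Lipschitz continuous map $Y\to X$, and $f'$
extends to a map $Y\to L(Y,Y)$ that is bounded on compact sets.
\item\label{L3} On each bounded subset of $\W\times\R^n$, the derivative $J'$ is
Lipschitz continuous for the norms of $\LL\times\R^n$ and its dual, and
$\partial_yJ$ is bounded in $L^\infty(0,T;Y^*)$.
\item\label{L4} $\psi_1,\dots,\psi_{n-1}\in(X,\DD)_{\vartheta,\infty}$ for some
$\vartheta\in(1/q',1)$.
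\end{enumerate}
Then \eqref{eq:state} has a unique solution in $\W$ for every $u\in L^q(0,T;X)$.
Moreover, $\OO=\R^n$, every $y_\tau$ lies in $\W$, and $\nabla\JJ$ is Lipschitz
continuous on bounded sets.
\end{theorem}

\begin{proof}
Fix a closed ball $Q\subset\R^n$. Constants may depend on $Q$.

\smallskip
\emph{Step 1: The states.}
Let $w\in\W$. By \ref{F3}, maximal regularity, and causality,
$\|(Kg)(t)\|_Y\le C\|g\|_{L^q(0,t;X)}$. By \ref{L2}, the map $y\mapsto w-Kf(y)$
on $C([0,T];Y)$ thus has Lipschitz constant at most $C\omega^{-1/q}$ for the norm
$\max_te^{-\omega t}\|y(t)\|_Y$. For large $\omega$ it is a contraction,
uniformly in $w$, so its fixed point depends continuously on $w$. The equation
$y=w-Kf(y)$ then shows that $y\in\W$, that $\Phi(y)=w$, and that
$\Phi^{-1}\colon\W\to\W$ is continuous.

By \ref{F2}, $k(0)$ maps $Y$ boundedly into $\W$. The choice $w=k(0)y_0+Ku$ thus
gives the first claim. By \eqref{eq:split}, $b\colon\R^n\to\W$ is continuous, and
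so is $\tau\mapsto y_\tau=\Phi^{-1}(b(\tau))$. Consequently,
$\{y_\tau:\tau\in Q\}$ is bounded in $\W$, and
$\{y_\tau(t):\tau\in Q,\ t\in[0,T]\}$ is compact in $Y$.

\smallskip
\emph{Step 2: The multipliers $\lambda_\tau$.}
The map $\tau\mapsto y_\tau\in\LL$ is of class $C^1$, hence Lipschitz continuous
on $Q$. So is $\tau\mapsto J'(y_\tau,\tau)$, by \ref{L3}. So is
$\tau\mapsto f'(y_\tau)\in\M$, by \ref{L1} and H\"older's inequality with
$\frac1{q'}=\frac{q-2}q+\frac1q$. By \eqref{eq:Ka}, the same holds for
$\Phi'(y_\tau)$. The inverses of these operators are continuous in $\tau$, hence
bounded on $Q$, and hence Lipschitz continuous because
$U^{-1}-V^{-1}=U^{-1}(V-U)V^{-1}$. Now \eqref{eq:lambda} gives the first of the
estimates
\begin{equation}\label{eq:lambdaest}
  \|\lambda_\tau-\lambda_\sigma\|_{\LL^*}\le C|\tau-\sigma|,\qquad
  \|\lambda_\tau\|_{L^\infty(0,T;Y^*)}\le C\qquad\forall\,\tau,\sigma\in Q.
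\end{equation}
For the second, note that
$\|p_\tau(t)\|_{Y^*}\le\kappa\|\lambda_\tau\|_{\LL^*}\le C$ by \eqref{eq:eval}.
Then apply Step~1, \ref{L2}, and \ref{L3} to
$\lambda_\tau=\partial_yJ(y_\tau,\tau)-f'(y_\tau)^*p_\tau$.

\smallskip
\emph{Step 3: Shifting the impulse.}
Let $e(t):=E(t)d_j$. Interpolation of the bounds in \ref{F1} gives
$\|E(t)\|_{L(X,Y)}\le Ct^{-1/q'}$ and, by \ref{L4},
$\|AE(t)d_j\|_X\le Ct^{\vartheta-1}$. Therefore
\[
  \|e'(t)\|_Y=\|E(t/2)\,AE(t/2)d_j\|_Y\le Ct^{\vartheta-1/q'-1},
\]
which is integrable on $(0,T)$. In particular, $e$ is bounded in $Y$. For
$0\le r\le s\le T$, we split the time integral at $s$ and obtain
\begin{equation}\label{eq:shift}
  \|k(s)d_j-k(r)d_j\|_{L^1(0,T;Y)}
  \le\big(\|e\|_{L^\infty(0,T;Y)}+\|e'\|_{L^1(0,T;Y)}\big)\,|s-r|.
\end{equation}
As $\pi$ is nonexpansive, this holds for all $r,s\in\R$. By \eqref{eq:lambdaest}
and \eqref{eq:shift},
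\begin{align*}
  &\big|\dual{\lambda_\tau}{k(\tau_j)d_j}
    -\dual{\lambda_\sigma}{k(\sigma_j)d_j}\big|\\
  &\quad\le\kappa\|d_j\|_Y\|\lambda_\tau-\lambda_\sigma\|_{\LL^*}
    +\|\lambda_\sigma\|_{L^\infty(0,T;Y^*)}
     \|k(\tau_j)d_j-k(\sigma_j)d_j\|_{L^1(0,T;Y)}\\
  &\quad\le C|\tau-\sigma|
\end{align*}
for $\tau,\sigma\in Q$. This treats the first term in \eqref{eq:grad}. The second
was treated in Step~2.
\end{proof}

\begin{remark}
The hypotheses of \cite[Theorem~4.6]{BMM26} imply \ref{L1}--\ref{L4}. That
theorem asks for $\psi_i\in\DD$ in place of \ref{L4}, and for continuity of
$f'\colon Y\to L(Y,Y)$ in \ref{L2}. Its hypothesis on $J'$ and its conclusion are
printed with the subspace of $\W$ of functions vanishing at $t=0$. We read this
as $\W$, since the states start at $y_0$. In both proofs, the hypothesis on $J'$
is applied to the pairs $(y_\tau,\tau)$.
\end{remark}

\section{The Convex Hull of the Switching Functions}\label{sec:hull}

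Convex relaxations of \eqref{eq:ocp} are based on the set
\[
  \FF:=\big\{\big(\tau,(\chi_{[\tau_i,\tau_{i+1})})_{i=1}^{n-1}\big):
  \tau\in\PP\big\}\subset\R^n\times L^q(0,T)^{n-1}.
\]
Let $\ZZ$ consist of all $z\in L^q(0,T)^n$ such that
$1\ge z_1\ge\dots\ge z_n\ge0$ a.e.\ and the distributional derivatives $Dz_j$ are
nonnegative. We use the nondecreasing, right-continuous representatives, for
which the inequalities hold everywhere in $(0,T)$. Define the continuous affine
map
\[
  \Gamma(z):=\Big(\Big(\int_0^T(1-z_j)\dd t\Big)_{j=1}^n,\
  (z_i-z_{i+1})_{i=1}^{n-1}\Big).
\]
The extended formulation of \cite{BMM26} is
$\FF^{\mathrm{ext}}=\{(\Gamma(z),z):z\in\ZZ\}$. The further conditions listed
there, namely that $z_j$ and $z_i-z_{i+1}$ have bounded variation and values in
$[0,1]$, hold automatically. The projection of $\FF^{\mathrm{ext}}$ that forgets
$z$ is thus $\Gamma(\ZZ)$.

\begin{theorem}\label{thm:hull}
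The closure of $\conv(\FF)$ in $\R^n\times L^q(0,T)^{n-1}$ equals $\Gamma(\ZZ)$.
\end{theorem}

\begin{proof}
The elements of $\ZZ$ with values in $\{0,1\}^n$ are exactly the functions
$(\chi_{[\tau_j,T)})_{j=1}^n$ with $\tau\in\PP$, and $\Gamma$ maps them onto
$\FF$. The set $\ZZ$ is convex. It is compact in $L^q(0,T)^n$ by Helly's
selection theorem and dominated convergence. So $\Gamma(\ZZ)$ is a compact convex
set containing $\FF$, and it contains $\overline{\conv(\FF)}$.

Conversely, let $z\in\ZZ$ and $N\in\N$. For $m=1,\dots,N$, the function
$z^m:=(\chi_{\{z_j\ge m/N\}})_{j=1}^n$ is a $\{0,1\}^n$-valued element of $\ZZ$,
and componentwise
\[
  \frac1N\sum_{m=1}^Nz^m=\frac{\lfloor Nz\rfloor}N.
\]
Hence $\Gamma(\lfloor Nz\rfloor/N)\in\conv(\FF)$. Since
$\lfloor Nz\rfloor/N\to z$ uniformly as $N\to\infty$, we conclude that
$\Gamma(z)\in\overline{\conv(\FF)}$.
\end{proof}

\appendix

\section{Change of the initial value}

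If some $\tau_j$ is negative, then $\bar B(\tau)$ may contain a Dirac mass at
$t=0$, see \eqref{eq:split}. Solvability for controls in $L^q(0,T;X)$ does not
cover this case directly, a point not discussed in \cite{BMM26}. The following
lemma is used only for this case of Theorem~\ref{thm:main}(iii).

\begin{lemma}\label{lem:init}
If $k(0)y_0+Ku\in\Phi(\LL)$ for all $u\in L^q(0,T;X)$, then
$k(0)x+Ku\in\Phi(\LL)$ for all such $u$ and all $x\in Y$.
\end{lemma}

\begin{proof}
Call $y\in L^q(t_0,t_1;\DD)\cap C([t_0,t_1];X)$ a \emph{trajectory} for $u$ if
\[
  y(t)=E(t-t_0)y(t_0)+\int_{t_0}^tE(t-s)\big(u(s)-f(y(s))\big)\dd s
  \qquad\forall\,t\in[t_0,t_1].
\]
Trajectories can be restricted and concatenated. Theorem~\ref{thm:Phi} applies on
every shorter time interval, so a trajectory on $[0,t_1]$ is determined by $u$
and $y(0)$.

Given $u$ and $x$, let $y$ be the trajectory for $u$ on $[0,T]$ with $y(0)=y_0$.
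The open set $\Phi(\LL)$ contains
$\Phi(y)+\chi_{(0,\varepsilon)}k(0)(x-y_0)$ for some $\varepsilon\in(0,T)$. Its
preimage restricts to a trajectory $z$ for $u$ on $[0,\varepsilon]$ with
$z(0)=x$. Choose $0<t_0<t_1<\varepsilon$ with $y(t_0),z(t_1)\in\DD$, and let
$\zeta\colon[t_0,t_1]\to\DD$ be the affine path from $y(t_0)$ to $z(t_1)$. Put
$\tilde u:=\zeta'+A\zeta+f(\zeta)$ on $(t_0,t_1)$ and $\tilde u:=u$ elsewhere.
Then $\tilde u\in L^q(0,T;X)$, so there is a trajectory $\tilde y$ for $\tilde u$
on $[0,T]$ with $\tilde y(0)=y_0$. By uniqueness, it equals $y$ on $[0,t_0]$ and
$\zeta$ on $[t_0,t_1]$. In particular, $\tilde y(t_1)=z(t_1)$. Following $z$ up
to time $t_1$ and $\tilde y$ afterwards gives a trajectory for $u$ on $[0,T]$
that starts at $x$.
\end{proof}

\end{document}
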